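# Coresets in Dynamic Geometric Data Streams by Sibling Subtraction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frahling and Sohler proved that an $\epsilon$-coreset for $k$-median can be maintained in polylogarithmic space under $m$ insertions and deletions of points from $\{1,\dots,\Delta\}^d$. We give a short, elementary proof of their theorem. It rests on one observation: if a grid cell holds $w$ given points, and all but one of its subcells together hold at most $u$ of them, then the remaining subcell holds at least $w-u$. Applied from the top down, this rule turns the overestimates of a Count-Min sketch directly into a coreset with positive integer weights. It requires no sampling, no guess of the optimal cost, and no repair of inconsistent counts.

For constant $d$ the coreset has $O(k\epsilon^{-d}\log n)$ points, where $n$ is the current number of points. Space and extraction time are $O(k\epsilon^{-d}\log\Delta\,(\log\Delta+\log m))$, and an update takes $O(\log\Delta\,(\log\Delta+\log m))$ time.

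**Categories and Subject Descriptors:** F.2 [Theory of Computation]

**General Terms:** Algorithms, Theory

**Keywords:** Coresets, Clustering, Dynamic Streams, Count-Min Sketch

## 1. INTRODUCTION

A large collection of points that keeps changing, such as the positions of moving devices, may be too expensive to store. To cluster it nevertheless, one needs a short summary that can follow the changes. The standard model for this task is Indyk's *dynamic geometric data stream* [12], in which points of $\{1,\dots,\Delta\}^d$ are inserted and deleted one at a time.

A useful kind of summary is a *coreset*, a few weighted points on which every solution costs nearly the same as on the input. The main theorem of Frahling and Sohler [7, Theorem 2] states that coresets for $k$-median can be maintained in this model with little space, fast updates and fast extraction. This paper gives a simpler proof of that theorem.

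### 1.1 Related work

Har-Peled and Mazumdar [9] obtained coresets of size $O(k\epsilon^{-d}\log n)$ by moving points to nearby representatives. Frahling and Sohler [7] handled deletions using nested grids. They guess the optimal cost, sample points for each guess and each grid, recover the occupied cells by hashing and distinct-element counting, and then reconcile the estimates from different grids. Their Remark 3.10 suggests finding the well-populated cells with frequent-item sketches instead.

The closest work to ours is that of Indyk and Price [13] on sparse recovery under earth mover's distance in the plane. Their fast algorithm hashes each grid and descends through the grids, keeping the cells with the largest overestimates. They prove that this finds a good set of cells, estimate those cells again with a set-query sketch, and convert the estimates into a solution through an inversion lemma and an embedding into $\ell_1$. A shorter variant invokes general $\ell_1$ sparse recovery. It still needs the inversion lemma, and its decoding time is polynomial in $\Delta$.

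Braverman et al. [2] achieved space polynomial in $d$ by combining sampling with heavy hitters. They weight a cell by its estimate minus the estimates of its children. These weights can be negative, and a second construction is needed to make them positive. Hu et al. [11] treated $k$-means in high dimension by sensitivity sampling. Guo et al. [8] maintain cost estimates, rather than coresets, against adaptive adversaries. In work on private synthetic data, Holland et al. [10] also descend through one sketch per level and prune to the largest cells, with a consistency correction at each node they expand.

### 1.2 Our Contribution

We prove Theorem 2 of [7] with the smaller bounds of Figure 1.

| | Space | Update | Extraction |
|---|---|---|---|
| [7] | $O(k^2\epsilon^{-2d-4}\lambda^3\log^4\Delta)$ | $O(\lambda\log^2\Delta)$ | $O(k\epsilon^{-d-2}\lambda^2\log n)$ |
| Theorem 1 | $O(k\epsilon^{-d}\lambda\log\Delta)$ | $O(\lambda\log\Delta)$ | $O(k\epsilon^{-d}\lambda\log\Delta)$ |

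**Figure 1:** Bounds for $k$-median, with $\lambda=\log\Delta+\log m$. Both algorithms are correct throughout the stream with probability at least $2/3$.

The proofs in [2, 7, 13] all face the difficulty that estimated cell counts need not be the counts of any point set. We avoid it by estimating a cell from its *siblings*. Every number we keep is then the size of an actual set of input points, and these sets are nested. Nonnegative weights and a map from the input to the coreset follow at once. The error analysis is a single recurrence along a path of the grid hierarchy. The probabilistic part uses only Markov's inequality, independent repetition and the union bound.

To our knowledge, this use of siblings and its analysis (Claims 3.2 and 3.3) are new. The other ingredients are known, and we include their proofs. Keeping $O(k/\epsilon^d)$ cells per level and Claim 3.4 come from [13, Algorithm 6.1 and Lemma 4.1]. The final weight formula is that of [2]. Lemma 3.7 is the standard tail bound for the Count-Min sketch [4, 5, 6]. Obtaining a lower bound by subtracting upper bounds also occurs in the Counter Braids decoder [14], for items that share a counter.

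## 2. PRELIMINARIES

We use the conventions of [7]. The dimension $d$ is constant. The stream has known length $m$, does not depend on the algorithm's random choices, and deletes only points that are present. Space is counted in words of logarithmic length, on which arithmetic takes constant time.

Let $0<\epsilon<1$, let $P$ be the current point set, and let $n=|P|$. An empty $P$ gets the empty coreset, so assume $n\ge1$. Logarithms are binary, and are read as at least $1$ inside $O(\cdot)$.

Write $\mathrm{dist}(p,C)=\min_{q\in C}\|p-q\|$ for the Euclidean distance from $p$ to $C$, and put
$$Median(P,C)=\sum_{p\in P}\mathrm{dist}(p,C),\qquad Means(P,C)=\sum_{p\in P}\mathrm{dist}(p,C)^2 .$$
Weights act as multiplicities.

**DEFINITION 2.1** ([9]). *A weighted set $P_{core}\subset\mathbb R^d$ is an $\epsilon$-coreset for $k$-median if*
$$|Median(P_{core},C)-Median(P,C)|\le\epsilon\cdot Median(P,C)$$
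*for all sets $C\subset\mathbb R^d$ of $k$ centers. For $k$-means, use $Means$ instead.*

By at most doubling $\Delta$, assume $\Delta=2^L$ with $L\ge1$. For $0\le i\le L$, the grid $\mathcal G^{(i)}$ partitions $\{1,\dots,\Delta\}^d$ into cubes with $2^i$ lattice points per side, the *cells of level $i$*. The single cell of level $L$ is the *root*. Each cell of positive level has $2^d$ *children*, and the *siblings* of a cell are the other children of its parent. We write $n_c=|P\cap c|$.

A point in a cell of level $i+1$ is within distance $\sqrt d\,2^i$ of the cell's midpoint. A cell of level $0$ consists of its midpoint alone. Sums over levels always exclude level $L$.

## 3. CORESETS FOR $k$-MEDIAN

We first construct the coreset from suitable overestimates of the counts $n_c$. Section 3.2 supplies these estimates. Set
$$\delta=\frac{\epsilon}{24\sqrt d},\qquad K=k\,\lceil 2/\delta+2\rceil^d=O(k/\epsilon^d).$$

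**DEFINITION 3.1.** *The $K$ fullest cells of each level are* heavy*, with ties broken in a fixed order. If a level has fewer than $K$ cells, all are heavy. The other cells are* light*, and $t_i$ is the total number of points in the light cells of level $i$. Integers $u(c)$ are* accurate estimates *if*
$$n_c\le u(c)\le n_c+\frac{t_i}{2^dK}\qquad\text{for all } i<L \text{ and } c\in\mathcal G^{(i)} .$$

The algorithm is given only $n$ and accurate estimates $u$. It knows neither the heavy cells nor the numbers $t_i$.

**The construction.** Set $w(\text{root})=n$. For $i=L-1,\dots,0$:

1. For each cell $a$ of level $i$, with parent $c$, let
$$v(a)=w(c)-\sum_{b\text{ sibling of }a}u(b).$$
2. Among the cells of level $i$ with $v(a)>0$, keep the $2K$ with the largest values, or all of them if there are fewer. Set $w(a)=v(a)$ for the kept cells and $w(a)=0$ for the rest.

Finally, place at the midpoint of each cell $c$ the weight
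$$w(c)-\sum_{a\text{ child of }c}w(a), \tag{1}$$
and omit zero weights.

**CLAIM 3.2.** *There are sets $P_c\subseteq P\cap c$ with $|P_c|=w(c)$ such that $P_a\subseteq P_c$ whenever $a$ is a child of $c$. Moreover, $v(a)\le n_a$ for every cell $a$ other than the root.*

**Proof:** Put $P_{\text{root}}=P$. Suppose $P_c$ is chosen and $a$ is a child of $c$. Each sibling $b$ of $a$ contains at most $u(b)$ points of $P_c$, so
$$v(a)\le|P_c\cap a|\le n_a .$$
The nonnegative integer $w(a)$ is either $v(a)$ or $0$. We can therefore take $P_a$ to be any $w(a)$ points of $P_c\cap a$. $\square$

Say that $p\in P$ *stops* at the smallest cell $c$ with $p\in P_c$, and let $\pi(p)$ be the midpoint of that cell. The weight (1) is exactly the number of points that stop at $c$. Thus the output has positive integer weights, and it arises from $P$ by moving each $p$ to $\pi(p)$.

To bound the movement, let $r_i$ be the number of points that stop at a level above $i$. Then
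$$r_i=\sum_{a\in\mathcal G^{(i)}}\bigl(n_a-w(a)\bigr).$$

**CLAIM 3.3.** *For every $i<L$ we have $r_i\le3\sum_{j\ge i}t_j$.*

**Proof:** Let $a$ be a cell of level $i$ with parent $c$. It has fewer than $2^d$ siblings, and they contain $n_c-n_a$ points in total. By accuracy,
$$v(a)\ge w(c)-(n_c-n_a)-t_i/K .$$

At most $2K$ cells of level $i$ contain more than $t_i/K$ points, namely at most $K$ heavy ones and at most $K$ light ones. By Claim 3.2, at most $2K$ cells have a $v$-value above $t_i/K$, so step 2 keeps all of these. Hence $w(a)\ge v(a)-t_i/K$, whether or not $a$ is kept.

The two inequalities give
$$n_a-w(a)\le n_c-w(c)+2t_i/K .$$
At the root the difference $n_c-w(c)$ is zero, so $n_a-w(a)\le\frac2K\sum_{j\ge i}t_j$. The heavy cells therefore contribute at most $2\sum_{j\ge i}t_j$ to $r_i$. The light cells contribute at most $t_i$. $\square$

**CLAIM 3.4.** *For every set $C$ of $k$ centers, $\sum_i2^it_i\le2\delta\cdot Median(P,C)$.*

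**Proof:** A ball of radius $2^i/\delta$ meets at most $(2/\delta+2)^d$ cells of level $i$. So the points within distance $2^i/\delta$ of $C$ lie in at most $K$ cells. The heavy cells contain at least as many points as these cells do, and therefore
$$t_i\le\bigl|\{p\in P:\ 2^i<\delta\cdot\mathrm{dist}(p,C)\}\bigr| . \tag{2}$$
Multiply by $2^i$ and sum over $i$. Each $p$ contributes a geometric series with sum at most $2\delta\cdot\mathrm{dist}(p,C)$. $\square$

**LEMMA 3.5.** *Let $M=\sqrt d\sum_i2^ir_i$. For every set $C$ of $k$ centers,*
$$\sum_{p\in P}\|p-\pi(p)\|\le M\le\frac\epsilon2\cdot Median(P,C).$$

**Proof:** A point that stops at level $0$ does not move. At most $r_i$ points stop at level $i+1$, and each moves at most $\sqrt d\,2^i$. This proves the first inequality. By Claims 3.3 and 3.4,
$$M\le3\sqrt d\sum_jt_j\sum_{i\le j}2^i\le6\sqrt d\sum_j2^jt_j\le12\sqrt d\,\delta\cdot Median(P,C)=\frac\epsilon2\cdot Median(P,C).\qquad\square$$

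### 3.1 Size of the Coreset

The output has at most $2K$ points per level. To use only $O(\log n)$ levels, let $s$ be the highest level with a nonzero weight (1), and let $\ell=\max\{0,\,s-\lceil\log n\rceil\}$. Reset $w$ to zero on all levels below $\ell$, and let $P_{core}$ be the weighted set now given by (1).

The only effect is that points which stopped below level $\ell$ now stop at level $\ell$. From here on $\pi$ denotes the resulting map, while $r_i$ and $M$ keep their earlier values.

**LEMMA 3.6.** *$P_{core}$ is an $\epsilon$-coreset for $k$-median with at most $2K(\lceil\log n\rceil+1)$ points. Its weights are positive integers that sum to $n$.*

**Proof:** All points stop at levels $\ell,\dots,s$, which gives the size bound. The weights still count the points that stop at each cell.

If $\ell=0$, nothing has changed. Otherwise the affected points move in total at most
$$n\sqrt d\,2^{\ell-1}\le\sqrt d\,2^{s-1}\le M,$$
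where the last step uses $r_{s-1}\ge1$. With Lemma 3.5 we get, for every set $C$ of $k$ centers,
$$\sum_{p\in P}\|p-\pi(p)\|\le2M\le\epsilon\cdot Median(P,C). \tag{3}$$
The coreset property follows because $|\mathrm{dist}(p,C)-\mathrm{dist}(\pi(p),C)|\le\|p-\pi(p)\|$. $\square$

### 3.2 Coresets in data streams

The estimates come from one Count-Min sketch per level. Put
$$B=2^{d+2}K,\qquad R=\lceil\log(6m\Delta^d)\rceil .$$
For each level $i<L$ we keep $R$ tables of $B$ counters. Each table has its own independent hash function from $\mathcal G^{(i)}$ to its counters, under which any two distinct cells collide with probability at most $1/B$.

The functions $x\mapsto((\alpha x+\beta)\bmod Q)\bmod B$ have this property [3]. Here $Q$ is a fixed prime in $(\Delta^d,2\Delta^d]$, the cells are numbered by integers $x<Q$, and $\alpha\ne0$ and $\beta$ are uniform modulo $Q$. Each function takes constant space and evaluation time.

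A counter stores the total number of points in the cells hashed to it. Let $u(c)$ be the minimum of the $R$ counters to which $c$ is hashed.

**LEMMA 3.7.** *With probability at least $2/3$, these estimates are accurate after every one of the $m$ operations.*

**Proof:** We always have $u(c)\ge n_c$. Fix a time, a cell $c$ of level $i$, and one table of that level.

The probability that $c$ collides with a heavy cell other than itself is at most $K/B\le1/4$. The light cells other than $c$ add at most $t_i/B$ to its counter in expectation. By Markov's inequality, they add more than $4t_i/B=t_i/(2^dK)$ with probability at most $1/4$.

So the counter exceeds $n_c+t_i/(2^dK)$ with probability at most $1/2$, and all $R$ counters do so with probability at most $2^{-R}$. There are $m$ times and fewer than $2\Delta^d$ cells, and $2m\Delta^d\,2^{-R}\le1/3$. $\square$

### 3.3 Insertions and Deletions

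To insert $p$, add $1$ to $n$ and, in every table, to the counter of the cell containing $p$. To delete $p$, subtract $1$ instead.

The last assertion of [7, Theorem 2] concerns running the following offline algorithm on the coreset. We use it only for that assertion.

**FACT 3.8** ([9, Theorem 5.5]). *Given $N$ points in $\mathbb R^d$ with positive integer weights of total $W$, a $(1+\epsilon)$-approximate $k$-median solution can be found with high probability in expected time $O(N\log^2W+k^5\log^9W+\varrho k^2\log^5W)$, where $\varrho=\exp\bigl(O\bigl(((1+\log(1/\epsilon))/\epsilon)^{d-1}\bigr)\bigr)$.*

The factor $\varrho$ is meant to absorb powers of $1/\epsilon$, which it does for $d\ge2$. For $d=1$ it should be read as $\mathrm{poly}(1/\epsilon)$, both here and in [7].

**THEOREM 1.** *For a dynamic geometric data stream of $m$ operations, there is a data structure that uses $O(k\epsilon^{-d}\log\Delta\,(\log\Delta+\log m))$ space and $O(\log\Delta\,(\log\Delta+\log m))$ time per operation. At any moment, a set of $O(k\epsilon^{-d}\log n)$ points with positive integer weights can be extracted in time $O(k\epsilon^{-d}\log\Delta\,(\log\Delta+\log m))$. With probability at least $2/3$, this set is an $\epsilon$-coreset for $k$-median at all moments simultaneously.*

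*From the coreset, the algorithm of [9] computes a $(1+\epsilon)$-approximate solution in time $O(k^5\log^9n+\varrho k^2\log^5n)$.*

**Proof:** Correctness and size follow from Lemmas 3.6 and 3.7. The $LR$ tables take $O(LRK)$ space, and an operation changes one counter in each.

During extraction we store only the cells with $w>0$, of which there are at most $2K$ per level. Only their children can have $v>0$. Each level therefore needs $O(K)$ evaluations of $u$, at cost $O(R)$ each, and one linear-time selection [1]. The total is $O(LRK)$, which also covers computing the weights.

For the last assertion, run both the data structure and Fact 3.8 with $\epsilon/5$ in place of $\epsilon$. The approximation ratio on $P$ is at most $(1+\epsilon/5)^2/(1-\epsilon/5)\le1+\epsilon$. We have $W=n$ and $N=O(k\epsilon^{-d}\log n)$, so the term $N\log^2W$ is absorbed by $\varrho k^2\log^5n$. $\square$

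This completes the proof of the main theorem. The next three sections show that the same construction gives coresets for the other problems of [7]. We do not revisit the offline computation of solutions for those problems.

## 4. K-MEANS CLUSTERING

The movement bound holds for every exponent $z\ge1$ and every set $C$ of $k$ centers:
$$\sum_p\|p-\pi(p)\|^z\le2d^{z/2}\sum_i2^{zi}r_i\le12\,d^{z/2}\sum_j2^{zj}t_j\le24\,d^{z/2}\delta^z\sum_p\mathrm{dist}(p,C)^z .$$
For the first inequality, count the points by stopping level as in Lemma 3.5. If $\ell>0$, the points affected in Section 3.1 add at most $n\,d^{z/2}2^{z(\ell-1)}\le d^{z/2}2^{z(s-1)}r_{s-1}$. The second inequality follows from Claim 3.3 and the third from (2), each using $\sum_{i\le j}2^{zi}\le2\cdot2^{zj}$.

Since $24\,d^{z/2}\delta^z\le\epsilon^z$, we obtain
$$\Bigl(\sum_p\|p-\pi(p)\|^z\Bigr)^{1/z}\le\epsilon\,\Bigl(\sum_p\mathrm{dist}(p,C)^z\Bigr)^{1/z}. \tag{4}$$

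**THEOREM 2.** *The first paragraph of Theorem 1 also holds for $k$-means.*

**Proof:** By (4) with $z=2$ and the triangle inequality in $\ell_2$,
$$\bigl|\sqrt{Means(P_{core},C)}-\sqrt{Means(P,C)}\bigr|\le\epsilon\sqrt{Means(P,C)} .$$
Squaring shows that $P_{core}$ is a $3\epsilon$-coreset. Rescale $\epsilon$. $\square$

## 5. MAXCUT

In the remaining problems a solution is a graph on $P$, its value is its total edge length, and $Opt$ is the largest value. For MaxCut the solutions are the complete bipartite graphs on $P$. Following [7], we call $P_{core}$ an $\epsilon$-coreset if moving each $p$ to $\pi(p)$ changes the value of every solution by at most $\epsilon\cdot Opt$.

Take $k=1$ and $n\ge2$, and let $A$ be the average distance between distinct points of $P$. Averaging (3) over the sets $C=\{q\}$ with $q\in P$ bounds the total movement by $\epsilon(n-1)A$. If some solution has $e$ edges, then $Opt\ge eA$, since a random permutation of its vertices has expected value $eA$. (Similar averaging is used in [7].) Hence the value of a solution with maximum degree $D$ changes by at most
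$$D\cdot\epsilon(n-1)A\le\frac{D(n-1)}{e}\cdot\epsilon\cdot Opt. \tag{5}$$

**THEOREM 3.** *The first paragraph of Theorem 1, with $k=1$, also holds for MaxCut.*

**Proof:** Use (5) with $D\le n-1$ and $e=\lfloor n^2/4\rfloor\ge(n-1)^2/4$. The change is at most $4\epsilon\cdot Opt$. Rescale $\epsilon$. $\square$

## 6. OTHER PROBLEMS

**THEOREM 4.** *The first paragraph of Theorem 1, with $k=1$, also holds for maximum weighted matching, maximum travelling salesperson, average distance and maximum spanning tree.*

**Proof:** For perfect matchings, tours and the complete graph, use (5) with $(D,e)$ equal to $(1,n/2)$, $(2,n)$ and $(n-1,\binom n2)$, respectively. In each case the change is at most $2\epsilon\cdot Opt$. The complete graph has value $\binom n2A$, so this covers average distance.

For spanning trees, let $x,y\in P$ realize the diameter $\Gamma$ of $P$. Taking $C=\{x\}$ and $z\to\infty$ in (4) shows that no point moves more than $\epsilon\Gamma$. So the value of a tree changes by at most $2\epsilon(n-1)\Gamma$. Joining $x$ to $y$, and each other point to the farther of the two, shows that $Opt\ge(n-1)\Gamma/2$. The change is thus at most $4\epsilon\cdot Opt$. Rescale $\epsilon$. $\square$

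## 7. CONCLUSIONS

The theorem of Frahling and Sohler follows from one Count-Min sketch per grid and one subtraction rule, which makes every unit of coreset weight stand for an input point in the same cell. As in [7], the bounds are exponential in $d$. It would be interesting to know whether the same rule can simplify the positively weighted constructions for high dimension [2, 11].
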